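# Convex chance constraints and a Brunn–Minkowski inequality for structured distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case probability of a fixed polytope, over all unimodal or monotone distributions with known mode, mean and covariance, can be computed by convex programming. In a chance constrained program, however, the polytope is itself the decision. We ask whether the feasible decisions form a convex set, assuming that the polytope contains the mode. For $\alpha$-unimodal distributions we show that the worst-case probability satisfies the Brunn–Minkowski inequality with exponent $1/\alpha$. It also satisfies the $L_r$ version of this inequality for $r\ge\alpha/(\alpha+1)$, a threshold which is sharp in dimension two and higher. Joint chance constraints with variable right-hand sides are thus convex at every risk level, and we prove that they are also convex for $\gamma$-monotone and completely monotone distributions. A single inequality with variable coefficients defines a convex constraint whenever the generating distribution of the ambiguity set has a $(-1/2)$-concave density. The exponent $-1/2$ cannot be lowered.

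***Keywords***— chance constraints, Choquet star simplex, unimodality, monotonicity, Brunn–Minkowski inequality

## 1 Introduction

Many design problems require a random vector $\xi\in\mathbb R^n$ to lie in a safe set $\Xi$ with high probability. Often all that is known about $\xi$ is its mean $\mu$, its second moment $S$ and the general shape of its distribution. Van Parys, Goulart and Morari [16] model shape through a *Choquet star simplex*. This is the set $\mathcal P_T$ of all distributions of products $\lambda X$, where the scalar $\lambda$ has a fixed *generating distribution* $T$ and $X$ is an arbitrary independent random vector. The origin is called the mode. Suitable choices of $T$ give the $\alpha$-unimodal distributions $\mathcal U_\alpha$ and the $\gamma$-monotone distributions $\mathcal M_\gamma$.

Let $\mathcal P(\mu,S)$ contain all distributions with the given moments. The probability which can be guaranteed for $\Xi$ is
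$$G(\Xi):=\inf\{\mathbb P(\xi\in\Xi)\mid \mathbb P\in\mathcal P_T\cap\mathcal P(\mu,S)\}.$$
For a polytope around the mode, and for rational $\alpha$ or finite $\gamma$, this is the value of a semidefinite program [15, 16]. A designer must however choose the polytope, subject to
$$G\left(\{x\mid a_i^\top x\le b_i,\ \forall i\in\mathcal I\}\right)\ge1-\epsilon,\qquad b\ge0.\tag{$C$}$$
The semidefinite programs then lose their convexity, since $a_i$ and $b_i$ multiply their variables. The aim of this paper is to find out whether $(C)$ is convex nonetheless, and how the answer depends on $T$.

There is good reason for doubt. If $n=1$ and $X=\pm1$ with equal probability, the resulting $\alpha$-unimodal distribution gives $[-b_1,b_2]$ the probability $(b_1^\alpha+b_2^\alpha)/2$ for $b\in[0,1]^2$. When $\alpha>1$, its chance constraint is nonconvex for every $\epsilon\in(0,1)$. We will see that passing to the worst case restores convexity. In particular, over $\mathcal U_\alpha$ we have
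$$G\big((1-t)K+tL\big)^{1/\alpha}\ \ge\ (1-t)\,G(K)^{1/\alpha}+t\,G(L)^{1/\alpha}\tag{1}$$
for all $t\in[0,1]$ and all compact convex sets $K,L$ containing the mode.

### 1.1 Convexity of chance constraints

Two forms of $(C)$ are commonly studied. In an *individual* constraint there is one inequality, and both $a$ and $b$ are decisions. It is known to be convex under moment information alone [4] and under $\alpha$-unimodality [6, 9]. The unimodal reformulations rely on the explicit power law form of $T$.

In a *joint* constraint the rows $a_i$ are fixed and the vector $b$ is the decision. For a known distribution, convexity follows from the concavity conditions of Prékopa [13] and Borell [2]. Under ambiguity it has been established for mean and dispersion information [7], for certain special moment sets [18], for two-sided constraints with known mean and covariance [17], and for Wasserstein balls around log-concave distributions [14]. We know of no such result for general joint constraints over $\mathcal U_\alpha$ with $\alpha>1$, or over $\mathcal M_\gamma$ with $n\ge2$.

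For star unimodal distributions, where $\alpha=n$, inequality (1) has the exponent of the classical Brunn–Minkowski inequality. The Gaussian measure satisfies that inequality for symmetric convex sets [5], but not for all convex sets containing the origin [11]. Likewise, $L_r$ versions with $r<1$ are studied for the volume of symmetric bodies [3]. No symmetry is needed for $G$.

### 1.2 Outline of the paper

Section 2 proves convexity of both forms of $(C)$ under conditions on $T$ alone. Section 3 verifies these conditions for unimodal and monotone distributions and proves (1). Section 4 shows by examples that our exponents are sharp and that the mode must be safe. Two auxiliary calculations are deferred to the appendices. Table 1 summarises the results.

| Ambiguity set | Joint constraint | Individual constraint |
|---|---|---|
| Choquet star simplex $\mathcal P_T$ | Convex if $\log T((0,e^u])$ is concave (Thm. 2.2) | Convex if $T$ has a $(-1/2)$-concave density (Thm. 2.3) |
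| Unimodal $\mathcal U_\alpha$ | $G^{1/\alpha}$ is concave (Thm. 3.1) | Convex [6, 9] |
| Monotone $\mathcal M_\gamma$, $\gamma\le\infty$ | Convex (Cor. 3.2) | Convex (Cor. 3.2) |

Table 1: Convexity of $(C)$, where $b\ge0$.

### 1.3 Notation

Throughout, $T$ is a distribution on $(0,\infty)$ with finite second moment and distribution function $F$, and the ambiguity set is nonempty. We never use uniqueness of the representation $\xi=\lambda X$. A *quadratic* is a polynomial of degree at most two. A random vector is *isotropic* if it has zero mean and identity covariance. We write $y^+:=\max\{y,0\}$.

For fixed rows $a_i$, indexed by a possibly infinite set $\mathcal I$, we abbreviate the left-hand side of $(C)$ by $G(b)$. Given $b^0,b^1\ge0$, $t\in[0,1]$ and $r>0$, the *$L_r$ mean* $b^t$ is defined by
$$(b_i^t)^r=(1-t)(b_i^0)^r+t(b_i^1)^r,\qquad i\in\mathcal I.\tag{2}$$

## 2 Chance constraints over a Choquet star simplex

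### 2.1 The dual problem and known results

As observed in [16, Theorem 2.1], the product $\lambda X$ has moments $(\mu,S)$ exactly when $X$ has moments $\mu_s:=\mu/\mathbb E\lambda$ and $S_s:=S/\mathbb E\lambda^2$. Fix $R\in\mathbb R^{n\times d}$ with $RR^\top=S_s-\mu_s\mu_s^\top$. The admissible distributions of $X$ are those of $\mu_s+RZ$ with $Z$ isotropic. Hence
$$G(\Xi)=\inf_{Z\text{ isotropic}}\mathbb E\,h(Z),\qquad h(z):=T(\{\lambda\mid\lambda(\mu_s+Rz)\in\Xi\}).$$
For the set in $(C)$, put $\sigma_i(z):=a_i^\top(\mu_s+Rz)$. Since $b\ge0$, the function $h$ becomes
$$h_b(z)=F\big(\inf\{b_i/\sigma_i(z)\mid i\in\mathcal I,\ \sigma_i(z)>0\}\big),\tag{3}$$
where $\inf\emptyset=\infty$ and $F(\infty)=1$.

A quadratic $p$ has the same expectation under every isotropic distribution. We denote it by $\langle p\rangle$.

**Fact 2.1** (Isii [8])**.** *For every bounded Borel function $h$ on $\mathbb R^d$,*
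$$\inf_{Z\text{ isotropic}}\mathbb E\,h(Z)=\sup\{\langle p\rangle\mid p\text{ quadratic},\ p\le h\}.$$

We call a quadratic $p\le h$ a *certificate*. Certificates are bounded above and hence concave. Subtracting a small multiple of $\|z\|^2$ shows that strictly concave certificates give the same supremum.

### 2.2 Interpolating two certificates

Given certificates $p_0,p_1$ for two decisions, we will look for a certificate for an intermediate decision among the quadratics
$$p_\tau:=(1-\tau)p_0+\tau p_1,\qquad\tau\in[0,1].$$
The weight $\tau$ will generally differ from the weight $t$ used to mix the decisions. Searching a pencil of quadratics is familiar from the S-lemma [12], and the resulting reduction to a line resembles the localisation method of [10].

For an affine function $\sigma$ and $\theta>0$, define
$$N_{\sigma,\theta}(p):=\max_z\ \sigma(z)^+\,\big(p(z)^+\big)^\theta.$$
The next theorem states that a single $\tau$ serves all these functionals at once.

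**Theorem 2.1.** *Let $p_0,p_1$ be strictly concave quadratics, $r>0$ and $t\in[0,1]$. There exists $\tau\in[0,1]$ such that*
$$N_{\sigma,\theta}(p_\tau)^r\le(1-t)N_{\sigma,\theta}(p_0)^r+tN_{\sigma,\theta}(p_1)^r\tag{4}$$
*for every affine $\sigma$ and every $\theta>0$ with $r(1+\theta)\ge1$.*

*Proof.* Fix $(\sigma,\theta)$ and let $\nu(\tau):=N_{\sigma,\theta}(p_\tau)^r$. Every $p_\tau^+$ vanishes outside the compact set $\{p_0\ge0\}\cup\{p_1\ge0\}$, so the maximum is attained and $\nu$ is continuous. Moreover,
$$\nu(\tau)^{1/(r\theta)}=\max_z\ (\sigma(z)^+)^{1/\theta}p_\tau(z)^+$$
is convex in $\tau$. The solutions of (4) therefore form a compact interval. It contains $0$ if $\nu(0)\le\nu(1)$, and it contains $1$ if $\nu(1)\le\nu(0)$.

By Helly's theorem it suffices to show that any two such intervals meet. Only the case $\nu_1(0)<\nu_1(1)$ and $\nu_2(0)>\nu_2(1)$ requires proof. Put
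$$\bar\nu_1:=\frac{\nu_1-\nu_1(0)}{\nu_1(1)-\nu_1(0)},\qquad\bar\nu_2:=\frac{\nu_2-\nu_2(1)}{\nu_2(0)-\nu_2(1)}.$$
The two intervals are $\{\bar\nu_1\le t\}$ and $\{\bar\nu_2\le1-t\}$. We claim that $\bar\nu_1+\bar\nu_2\le1$ on $[0,1]$. Any $\tau$ with $\bar\nu_1(\tau)=t$ then lies in both.

The sum equals one at both endpoints. If the claim fails, the sum has a maximum greater than one at some $\tau\in(0,1)$. By the convexity noted above, each term is at most one, so both terms are positive at $\tau$. Let $z_i$ attain the maximum defining $\nu_i(\tau)$. Then $\sigma_i(z_i)>0$ and $p_\tau(z_i)>0$.

From $\nu_1(\tau)>\nu_1(0)$ we get $p_\tau(z_1)>p_0(z_1)$, and likewise $p_\tau(z_2)>p_1(z_2)$. Thus $g:=p_1-p_0$ satisfies $g(z_1)>0>g(z_2)$. With $w_i:=1/|\nu_i(1)-\nu_i(0)|$, the point $(0,z_1,z_2)$ is a local maximiser of
$$(\varepsilon,y_1,y_2)\mapsto\sum_{i=1}^2w_i\Big[\sigma_i(y_i)\,\big(p_\tau(y_i)+\varepsilon g(y_i)\big)^{\theta_i}\Big]^r.$$
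Lemma A.1 shows that this is impossible. □

### 2.3 Joint chance constraints

**Definition 2.1.** *We call $T$ geometrically log-concave if $\Lambda(u):=\log F(e^u)$ is concave as a function into $[-\infty,0]$. Its index is $\alpha:=\lim_{u\to-\infty}\Lambda(u)/u\in(0,\infty]$. When $\alpha=\infty$, we read $\alpha/(\alpha+1)$ as one.*

This is a condition on $T$ only. It makes neither the members of $\mathcal P_T$ nor the function (3) log-concave. In the unimodal case, (3) is a minimum of terms $(b_i/\sigma_i)^\alpha$ which are log-convex in $z$.

**Theorem 2.2** (Joint constraints)**.** *Let $T$ be geometrically log-concave with index $\alpha$.*

*(i) If $r\ge\alpha/(\alpha+1)$, then for all moments, all rows $a_i$ and all $b^0,b^1\ge0$, the mean (2) satisfies*
$$G(b^t)\ge\min\{G(b^0),G(b^1)\}.\tag{5}$$
*In particular, $(C)$ is convex in $b$ for every $\epsilon$.*

*(ii) If $0<r<\alpha/(\alpha+1)$ and $n\ge2$, then (5) fails for some moments and some system of two inequalities.*

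*Proof.* The function $\Lambda$ is concave and upper semicontinuous, so it is the infimum of its affine majorants. Their slopes lie in $[0,\alpha]$, and those of slope zero are nonnegative constants. Consequently
$$F(\ell)=\min\Big\{1,\ \inf_{(C,\beta)\in\mathcal E}C\ell^\beta\Big\},\qquad\ell\in[0,\infty],$$
for a nonempty set $\mathcal E$ of pairs of positive real numbers with $\beta\le\alpha$. By (3), a strictly concave quadratic $p$ is a certificate for $b$ if and only if
$$p\le1\quad\text{and}\quad N_{\sigma_i,1/\beta}(p)\le C^{1/\beta}b_i\qquad\forall i\in\mathcal I,\ \forall(C,\beta)\in\mathcal E.\tag{6}$$

Let $p_0,p_1$ be strictly concave certificates for $b^0,b^1$. Since $r(1+1/\beta)\ge1$ throughout $\mathcal E$, Theorem 2.1 supplies a $p_\tau$ which satisfies (6) for $b^t$. Hence
$$G(b^t)\ge\langle p_\tau\rangle\ge\min\{\langle p_0\rangle,\langle p_1\rangle\}.$$
Taking suprema over $p_0$ and $p_1$ proves (5), and $r=1$ gives convexity. Part (ii) is proved in Section 4.1. □

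### 2.4 Individual chance constraints

Changing a row $a$ rescales the uncertainty, and this calls for a different condition on $T$. Following [2], a density $\varrho$ is *$(-\kappa)$-concave*, for $\kappa>0$, if $\varrho^{-\kappa}$ is convex as a function into $(0,\infty]$. The condition weakens as $\kappa$ grows, and log-concave densities satisfy it for every $\kappa$. Where $\varrho$ is smooth and positive, $(-1/2)$-concavity says that $F$ has nonpositive Schwarzian derivative.

Let $f(x):=T(\{\lambda\mid\lambda x>1\})$. We need the following property of its difference quotients, proved in Appendix B.

**Lemma 2.1.** *If $T$ has a $(-1/2)$-concave density, then for each $x\in\mathbb R$ the function*
$$H_x(w):=\frac{w}{f(x)-f(x-w)}\in(0,\infty]$$
*is convex on $w>0$.*

**Theorem 2.3** (Individual constraints)**.** *Let $(C)$ consist of a single inequality $a^\top x\le b$.*

*(i) If $T$ has a $(-1/2)$-concave density, then $(C)$ is convex in $(a,b)$ for all moments and every $\epsilon$.*

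*(ii) For every $\kappa>1/2$ and $n\ge2$, convexity fails for some $T$ with a $(-\kappa)$-concave density, some moments and some $\epsilon$.*

*Proof.* First let $b=1$. Given $a^0,a^1$ and $t\in(0,1)$, put $a^t:=(1-t)a^0+ta^1$. For $j\in\{0,t,1\}$ let $\sigma_j(z):=(a^j)^\top(\mu_s+Rz)$ and $h_j:=1-f\circ\sigma_j$. Take certificates $p_0\le h_0$ and $p_1\le h_1$. As before, it suffices to find $\tau\in[0,1]$ with $p_\tau\le h_t$.

Suppose there is none. By Helly's theorem, there are points $z_1,z_2$ at which no $\tau$ satisfies both inequalities. The minimax theorem then gives a random vector $W$ with values in $\{z_1,z_2\}$ such that
$$\mathbb Ef(\sigma_t(W))>\delta:=1-\min\{\mathbb Ep_0(W),\mathbb Ep_1(W)\}.\tag{7}$$
Let $m_j$ and $s_j$ be the mean and standard deviation of $\sigma_j(W)$. Then $m_t=(1-t)m_0+tm_1$ and $s_t\le(1-t)s_0+ts_1$.

For $j\in\{0,1\}$, every random variable $Y$ with mean $m_j$ and variance at most $s_j^2$ satisfies
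$$\mathbb Ef(Y)\le\delta.\tag{8}$$
Indeed, $Y=\sigma_j(W')$ for some $W'$ in the affine hull of $\{z_1,z_2\}$ with the same mean as $W$ and no larger variance. Since $p_j$ is a concave quadratic,
$$1-\mathbb Ef(Y)\ge\mathbb Ep_j(W')\ge\mathbb Ep_j(W)\ge1-\delta.$$

Let $x$ be the largest value that $\sigma_t(W)$ takes with positive probability. By (7) and (8) we have $f(x)>\delta\ge f(m_j)$ for $j=0,1$. Hence $e_j:=x-m_j$ is positive for $j=0,1$, and therefore also for $j=t$.

For $w\ge e>0$, let $Y_{e,w}$ equal $x-w$ with probability $e/w$ and $x$ otherwise. It has mean $x-e$ and variance $e(w-e)$. Moreover,
$$\mathbb Ef(Y_{e,w})\le\delta\iff(f(x)-\delta)\,H_x(w)\le e,\tag{9}$$
and by Lemma 2.1 this is a convex condition on $(e,w)$.

Now $\sigma_t(W)$ is distributed as $Y_{e_t,w_t}$ with $w_t=e_t+s_t^2/e_t$. Convexity of $(s,e)\mapsto s^2/e$ gives
$$e_t\le w_t\le(1-t)\big(e_0+s_0^2/e_0\big)+t\big(e_1+s_1^2/e_1\big).$$
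We can therefore write $w_t=(1-t)w_0+tw_1$ with $e_j\le w_j\le e_j+s_j^2/e_j$. By (8), both $(e_0,w_0)$ and $(e_1,w_1)$ satisfy (9). So does their convex combination $(e_t,w_t)$, which contradicts (7).

Scaling extends convexity from $b=1$ to all $b>0$. It extends to $b\ge0$ because $(a,b)$ is feasible exactly when $(a,b+\eta)$ is feasible for all $\eta>0$. Part (ii) is proved in Section 4.2. □

## 3 Unimodal and monotone distributions

### 3.1 Unimodal distributions

For $\alpha>0$, the set $\mathcal U_\alpha$ is generated by $F(\ell)=\min\{1,\ell^\alpha\}$ [16, Theorem 3.1]. This distribution is geometrically log-concave with index $\alpha$. As only one power occurs, certificates can be rescaled, and (5) improves to a concavity statement.

**Theorem 3.1** ($\alpha$-Unimodal Brunn–Minkowski inequality)**.** *Over $\mathcal U_\alpha$, for every $r\ge\alpha/(\alpha+1)$ and all $b^0,b^1\ge0$, the mean (2) satisfies*
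$$G(b^t)^{r/\alpha}\ge(1-t)\,G(b^0)^{r/\alpha}+t\,G(b^1)^{r/\alpha}.\tag{10}$$
*In particular, (1) holds for compact convex sets containing the mode.*

*Proof.* Suppose first that $G(b^0)=0$. We have $b^t\ge t^{1/r}b^1$, and $h_{cb}\ge c^\alpha h_b$ for $c\in[0,1]$. Hence $G(b^t)\ge t^{\alpha/r}G(b^1)$, which is (10). The case $G(b^1)=0$ is symmetric.

Otherwise, take strictly concave certificates $p_j$ for $b^j$ with $v_j:=\langle p_j\rangle>0$. Adjoin to $\mathcal I$ an index $*$ with $\sigma_*\equiv1$ and $b_*=1$. Condition (6) then reads $N_{\sigma_i,1/\alpha}(p)\le b_i$ for all $i$. Define $v$ and $\hat t$ by
$$v^{r/\alpha}=(1-t)v_0^{r/\alpha}+tv_1^{r/\alpha},\qquad\hat t=t\,(v_1/v)^{r/\alpha}.$$
Apply Theorem 2.1 with weight $\hat t$ to $\hat p_j:=(v/v_j)p_j$. It gives $\tau$ such that, for all $i$,
$$N_{\sigma_i,1/\alpha}(\hat p_\tau)^r\le(1-\hat t)\Big(\frac v{v_0}\Big)^{r/\alpha}(b_i^0)^r+\hat t\Big(\frac v{v_1}\Big)^{r/\alpha}(b_i^1)^r=(b_i^t)^r.$$
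Thus $G(b^t)\ge\langle\hat p_\tau\rangle=v$. Letting $v_j\to G(b^j)$ proves (10).

For (1), take $r=1$, let the rows range over the unit sphere, and let $b^0,b^1$ be the support functions of $K,L$. □

For $n\ge2$, Theorem 2.2(ii) shows that no smaller $r>0$ is possible. Nor can the exponent $r/\alpha$ be increased: for one inequality with $a^\top X\equiv1$ we have $G(b)=b^\alpha$ on $[0,1]$, and (10) is an equality.

Concavity turns a single worst-case distribution into a global cutting plane.

**Corollary 3.1.** *Over $\mathcal U_\alpha$, let $\mathcal I$ be finite and $\bar b>0$, and suppose that $\pi:=G(\bar b)>0$ is attained by $Z$. Partition the sample space according to which term attains*
$$h_{\bar b}(Z)=\min\Big\{1,\ \min_{i\in\mathcal I}\big(\bar b_i/\sigma_i(Z)^+\big)^\alpha\Big\},$$
*breaking ties in a fixed order. Let $\pi_i$ be the integral of $h_{\bar b}(Z)$ over the part belonging to $i\in\mathcal I$. Then every $b$ feasible in $(C)$ satisfies*
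$$\sum_{i\in\mathcal I}\frac{\pi_i}{\pi}\Big(\frac{b_i}{\bar b_i}-1\Big)\ge\Big(\frac{1-\epsilon}{\pi}\Big)^{1/\alpha}-1.$$

*Proof.* Keeping $Z$ and the partition fixed gives $G(b)\le\pi+\sum_i\pi_i\big((b_i/\bar b_i)^\alpha-1\big)$, with equality at $\bar b$. The derivative of $(G/\pi)^{1/\alpha}$ at $\bar b$ in the direction $b-\bar b$ is therefore at most the left-hand side of the claim. By concavity, it is at least $(G(b)/\pi)^{1/\alpha}-1$. □

### 3.2 Monotone distributions

The set $\mathcal M_\gamma$ on $\mathbb R^n$ is generated by the density proportional to $\lambda^{n-1}\omega(\lambda)$, where $\omega(\lambda)=(1-\lambda)^{\gamma-1}$ for $\lambda<1$ and $\omega(\lambda)=0$ otherwise. The completely monotone class $\mathcal M_\infty$ corresponds to $\omega(\lambda)=e^{-\lambda}$ [16, Section 3.2].

**Corollary 3.2** ($\gamma$-Monotone chance constraints)**.** *Let $\gamma\in\{1,2,\dots,\infty\}$. Over $\mathcal M_\gamma$, both the joint and the individual form of $(C)$ are convex for every $\epsilon$. Inequality (5) holds for all $r\ge n/(n+1)$, and this threshold is sharp when $n\ge2$.*

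*Proof.* The function $\omega$ is log-concave and nonincreasing. Hence $T$ has a log-concave density, and Theorem 2.3 applies. The density of $\log\lambda$ is proportional to $e^{nu}\omega(e^u)$, which is also log-concave. By Prékopa's theorem on marginals [13], so is its distribution function. Finally, $F(\ell)/\ell^n$ has a positive finite limit at zero, so Theorem 2.2 applies with index $n$. □

Convexity of $(C)$ and the inequalities (5) and (10) are preserved when a further infimum is taken over any family of moments $(\mu,S)$. They thus also hold when only marginal means and variances are known, as in the insurance model of [16].

## 4 Examples

All examples use $n=2$ and $X=(Z,1)$, with $Z$ scalar and isotropic. In higher dimensions one adds coordinates which the constraints ignore.

The singular covariance of $X$ is only a convenience. Replacing $R$ by $[R,\ \zeta\mathbb I_n]$ moves $\xi$ by $O(\zeta)$ in $L^2$, uniformly over the ambiguity set. For finitely many inequalities and fixed $\eta>0$, the new bound $G_\zeta$ therefore satisfies
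$$G(b)-o(1)\le G_\zeta(b+\eta\mathbf 1)\le G(b+2\eta\mathbf 1)+o(1)\qquad(\zeta\to0).$$
Since $G(b+\eta\mathbf 1)\downarrow G(b)$ as $\eta\downarrow0$, the strict violations below persist for nearby positive definite covariances and slightly larger right-hand sides.

### 4.1 The threshold $\alpha/(\alpha+1)$

We prove Theorem 2.2(ii). Let $c:=1-\delta$ with $\delta>0$ small, and consider the wedge
$$x_1-cx_2\le b_1,\qquad-x_1-cx_2\le b_2.$$
For $\ell>0$ take $b^0=(2\delta\ell,0)$ and $b^1=(0,2\delta\ell)$. By symmetry $G(b^0)=G(b^1)$. The choice $Z=\pm1$ gives
$$G(b^{1/2})\le F(2^{1-1/r}\ell).\tag{11}$$
The function $h_{b^0}$ vanishes for $z<-c$ and equals one on $[-c,c]$. At $z=c+2\delta y$ with $y>0$, it equals $F(\ell/y)$.

*Finite index.* The slopes of $\Lambda$ tend to $\alpha$ at $-\infty$. Hence $F(\ell/y)/F(\ell)\to y^{-\alpha}$ as $\ell\to0$, locally uniformly in $y>0$. Fix $\rho\in(0,1)$, let $u:=c+2\delta(\alpha+1)/\alpha$, and put
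$$p(z):=\rho F(\ell)\,\frac{\alpha(z+c)(u-z)}{2\delta(u+c)}.$$
This quadratic is negative outside $[-c,u]$, and at most one for small $\ell$. At $z=c+2\delta y\in(c,u]$ we have
$$p(z)\le\rho F(\ell)(\alpha+1-\alpha y)\le\rho F(\ell)\min\{\alpha+1,y^{-\alpha}\}\le F(\ell/y).$$
For small $\ell$ the last step holds by uniform convergence where $y^{-\alpha}\le\alpha+1$, and by monotonicity of $F$ for smaller $y$. So $p$ is a certificate.

Since $cu-1=2\delta/\alpha+O(\delta^2)$, we obtain
$$G(b^0)\ge\langle p\rangle=\rho F(\ell)\big(\tfrac12+O(\delta)\big).$$
The bound (11) is asymptotic to $2^{\alpha(1-1/r)}F(\ell)$, and $2^{\alpha(1-1/r)}<1/2$ precisely when $r<\alpha/(\alpha+1)$. Choosing $\rho$ near one, then $\delta$ small, and then $\ell$ small violates (5).

*Infinite index.* Now $r<1$. Choose $y\in(1,2^{1/r-1})$, put $u:=c+2\delta y$, and fix $\delta$ so small that $cu>1$. The certificate $4F(\ell/y)(z+c)(u-z)/(u+c)^2$ shows that $G(b^0)$ is at least a fixed positive multiple of $F(\ell/y)$.

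Either $F$ vanishes near zero or the slopes of $\Lambda$ are unbounded. In both cases $\ell$ can be chosen with $F(\ell/y)>0$ and $F(2^{1-1/r}\ell)/F(\ell/y)$ arbitrarily small. By (11), inequality (5) fails again.

### 4.2 The exponent $-1/2$

We prove Theorem 2.3(ii). Choose $\theta\in(0,1)$ with $\kappa(1+\theta)\ge1$. Let $T$ have density proportional to $(\lambda-1)^{-1-\theta}$ on $[1+\delta,1+1/\delta]$. This density is $(-\kappa)$-concave. With $\varepsilon:=\delta^\theta$, integration gives
$$f(x)\le\varepsilon\Big(\frac x{1-x}\Big)^\theta,\qquad0<x<1.$$
The ratio of the two sides tends to one locally uniformly as $\delta\to0$. Also $f(x)=0$ for $x\le0$ and $f(x)=1$ for $x\ge1$.

Take $b=1$, $a^0=(\sqrt\varepsilon,0)$ and $a^1=(0,1/2)$. The worst-case violation probability is $V(a):=\sup_Z\mathbb Ef(a^\top X)$. Clearly $V(a^1)=f(1/2)\le\varepsilon$. For each fixed $u\in(0,1)$,
$$f(x)\le x^2/u^2+\varepsilon\big(|x|/(1-u)\big)^\theta\qquad\forall x\in\mathbb R.$$
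Hence $V(a^0)\le\varepsilon/u^2+O(\varepsilon^{1+\theta/2})$, and so $V(a^0)\le(1+o(1))\varepsilon$.

At $a^t$, the variable $(a^t)^\top X$ has mean $t/2$ and variance $(1-t)^2\varepsilon$. Give it the two-point distribution whose upper value is one. That value has probability at least $(1-o(1))(1-t)^2\varepsilon$, and the lower value tends to $t/2$. Therefore
$$\liminf_{\delta\to0}\frac{V(a^t)}\varepsilon\ge(1-t)^2+\Big(\frac t{2-t}\Big)^\theta.$$
As $\theta<1$, the right-hand side exceeds one for small $t>0$. For small $\delta$, a suitable risk level makes $a^0$ and $a^1$ feasible and $a^t$ infeasible.

### 4.3 A generating distribution with two atoms

Theorem 2.2 does not extend to all generating distributions. Let $\lambda$ equal $1/2$ with probability $w\in(0,1)$ and $1$ otherwise. Consider the safe set $\{|x_1|\le b_1,\ x_2\le b_2\}$ with $b_1\ge1$. Chebyshev's inequality and its sharpness give
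$$G(b_1,1)\ge1-b_1^{-2},\qquad G(b_1,b_2)=w\big(1-(2b_1)^{-2}\big)\quad\text{for }\tfrac12\le b_2<1.$$
Choose $B\ge1$ with $1-B^{-2}\ge w$. Then $G(2B,3/4)<G(3B,1/2)<G(B,1)$, although the first point is the midpoint of the other two.

### 4.4 An unsafe mode

Nor can the requirement that the safe set contain the mode be dropped. Let $T$ have a positive density on $(0,1)$, as it does for $\mathcal U_\alpha$ and $\mathcal M_\gamma$. Let $K$ be the triangle with vertices $(-3/5,1/5)$, $(1/2,1)$ and $(0,1)$, and let $L$ be its image under $x_1\mapsto-x_1$.

The ray through $(z,1)$ meets the interior of $K$ for $-3<z<1/2$. By compactness, $h$ is bounded away from zero on $[-14/5,2/5]$. A small positive multiple of $(z+14/5)(2/5-z)$ is thus a certificate. That quadratic has expectation $3/25$, so $G(K)=G(L)>0$.

The maximum of $x_1-x_2$ is $-1/2$ on $K$ and $2/5$ on $L$. By symmetry, $(K+L)/2$ lies in $\{|x_1|<x_2\}$. Taking $Z=\pm1$ gives $G((K+L)/2)=0$.

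## 5 Conclusion

When the mode is safe, joint chance constraints with variable right-hand sides are convex over the unimodal and monotone ambiguity sets, at every risk level. Individual constraints with variable coefficients are convex over the monotone sets as well. In the unimodal case the worst-case probability obeys a sharp $L_r$ Brunn–Minkowski inequality, which individual members of the ambiguity set can violate. Our conditions on the generating distribution are sufficient, and we do not claim that they are necessary. We have not given an explicit conic description of the feasible sets.

## A Pencils of concave quadratics

**Lemma A.1.** *Let $p$ and $g$ be quadratics, with $p$ concave, and let $r>0$. For $i=1,2$, let $\sigma_i$ be affine and let $w_i,\theta_i>0$ with $r(1+\theta_i)\ge1$. Suppose that $\sigma_i(z_i)>0$, $p(z_i)>0$ and $g(z_1)>0>g(z_2)$. Then $(0,z_1,z_2)$ is not a local maximiser of*
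$$\Phi(\varepsilon,y_1,y_2):=\sum_{i=1}^2w_i\Big[\sigma_i(y_i)\big(p(y_i)+\varepsilon g(y_i)\big)^{\theta_i}\Big]^r.$$

*Proof.* Suppose it is. We exhibit a direction in which the second derivative is positive.

For $\{i,j\}=\{1,2\}$ let $y_i(u):=z_i+u(z_j-z_i)$, $P_i:=p(z_i)$ and $g_i:=g(z_i)$. There are constants $m$ and $M$, the same for both $i$, such that
$$\begin{aligned}
p(y_i(u))&=P_i(1-u)^2+2mu(1-u)+P_ju^2=P_i+2s_iu-ku^2,\\
g(y_i(u))&=g_i(1-u)^2+2Mu(1-u)+g_ju^2=g_i+2(M-g_i)u+O(u^2).
\end{aligned}$$
Here $s_i:=m-P_i$ and $k:=s_1+s_2$.

Concavity gives $k\ge0$, and $P_i>0$ gives $s_i<m$. Hence $s_i\ge-s_j>-m$, so that $|s_i|<m$. Furthermore, $kP_i=(s_i+s_j)(m-s_i)\le m^2-s_i^2$. It follows that
$$B_i:=kP_i+2(1+\theta_i)s_i^2\le m^2+(1+2\theta_i)s_i^2<2(1+\theta_i)m^2.\tag{12}$$

Stationarity of $\Phi$ in $y_i$ determines the affine function $\sigma_i$ along the line:
$$\sigma_i(y_i(u))=\sigma_i(z_i)\,(1-2\theta_is_iu/P_i).$$
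Put $\eta_i:=g_i/P_i\ne0$. Move the $i$-th point to $y_i=y_i(-cg_i\varepsilon/m)$, where $c>0$ will be chosen below. Then
$$\frac{\sigma_i(y_i)}{\sigma_i(z_i)}=1+\frac{2c\theta_is_i\eta_i}{m}\,\varepsilon,$$
$$\frac{p(y_i)+\varepsilon g(y_i)}{P_i}=1+\eta_i\Big(1-\frac{2cs_i}m\Big)\varepsilon-\Big(\frac{c^2kP_i\eta_i^2}{m^2}+\frac{2c(M-g_i)\eta_i}m\Big)\varepsilon^2+O(\varepsilon^3).$$
Let $\phi_i(\varepsilon)$ be the logarithm of the $i$-th square bracket in $\Phi$. Using $P_i+s_i=m$, we find
$$\phi_i'(0)=\theta_i\eta_i,\qquad\phi_i''(0)=\theta_i\eta_i^2\Big(4c-1-\frac{2c^2B_i}{m^2}\Big)-\frac{4cM}m\,\theta_i\eta_i.$$

Let $W_i:=w_ie^{r\phi_i(0)}$. Stationarity gives $\sum_iW_i\theta_i\eta_i=0$, so the terms containing $M$ cancel in the second derivative. Along our direction,
$$\frac1r\,\frac{\mathrm d^2\Phi}{\mathrm d\varepsilon^2}\Big|_{\varepsilon=0}=\sum_{i=1}^2W_i\theta_i\eta_i^2\Big(r\theta_i+4c-1-\frac{2c^2B_i}{m^2}\Big).$$
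The weights $W_i\theta_i\eta_i^2$ are positive and do not depend on $c$. Let $\Gamma$ be their sum, and let $\bar\theta$ be the corresponding weighted average of $\theta_1,\theta_2$. Choose $c:=1/(2+2\bar\theta)$. By (12), the last display is strictly greater than
$$\Gamma\big(r\bar\theta+4c-1-4c^2(1+\bar\theta)\big)=\Gamma\,\bar\theta\Big(r-\frac1{1+\bar\theta}\Big)\ge0.$$
This contradicts local maximality. □

## B Proof of Lemma 2.1

The lemma is a planar instance of the Busemann-type theorems for convex measures in [1]. We give a direct proof.

Let $T$ have density $\varphi^{-2}$ with $\varphi$ convex. Then $f$ is the distribution function of $1/\lambda$, whose density is $\psi^{-2}$. Here $\psi(y):=y\varphi(1/y)$ for $y>0$ and $\psi(y):=\infty$ otherwise. The function $\psi$ is a perspective of $\varphi$ and hence convex. With $\chi(u):=\psi(x-u)$ we have
$$H_x(w)=\frac w{J(w)},\qquad J(w):=\int_0^w\chi(u)^{-2}\,\mathrm du.$$

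Assume first that $\chi$ is finite, positive and continuously differentiable. Let $l$ be its tangent line at $w$. Differentiating twice gives
$$H_x''(w)=\frac{2\,\big(w-J(w)\,l(0)\,l(w)\big)}{J(w)^3\chi(w)^4}.$$
This is nonnegative if $l(0)\le0$. Otherwise $0<l\le\chi$ on $[0,w]$, so
$$J(w)\le\int_0^wl(u)^{-2}\,\mathrm du=\frac{w}{l(0)\,l(w)},$$
and again $H_x''(w)\ge0$.

In general, apply this argument to the Moreau envelopes of $\chi$ plus a constant $\eta>0$. The envelopes are convex, nonnegative and continuously differentiable, and they converge to $\chi$ except possibly at two points. Pass to the limit in the envelope by dominated convergence, and then let $\eta\downarrow0$ by monotone convergence. This exhibits $H_x$ as a pointwise limit of convex functions. □
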